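# The Exact Last-Iterate Exponent of Inexact PDHG with Relative Error Tolerances

Claude

*Autonomous unpublished manuscript*

## Abstract

When the proximal steps of the primal-dual hybrid gradient method (PDHG) are computed by an inner solver such as Frank–Wolfe, it is natural to accept an error proportional to the squared step length. Prakhya and Wang proved an ergodic $O(1/T)$ rate for this rule, and assumed polynomial decay of the steps in order to count inner iterations. We determine the decay that the rule guarantees. With primal and dual tolerances $r_1,r_2$, the worst-case squared step at iteration $T$ is $T^{-\alpha^\star(\rho)+o(1)}$, where $\rho=(r_1+r_2)/2$. The exponent is the value of an extremal problem for positive definite functions of one variable, and it lies between $\frac12(1+(1-\rho)^{1/2})$ and $\frac12(1+(1-\rho)^{1/3})$. We also prove a $T^{-1/2}$ bound with an absolute constant, valid up to and including the boundary of the permitted tolerances. Finally, we show that a polynomial loss already occurs on strictly complementary semidefinite programs with rank-one solutions.

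## 1 Introduction

We study the saddle-point problem
$$\min_{x}\max_{y}\ \mathcal L(x,y):=\langle Ax,y\rangle+f(x)+g(x)-h^*(y)$$
on finite-dimensional Hilbert spaces. Here $A$ is linear, $f$ is convex with $L$-Lipschitz gradient, $g$ and $h^*$ are closed, convex and proper, and a saddle point $z^\star=(x^\star,y^\star)$ exists. The main example is
$$\text{minimize } f(x)\quad\text{subject to}\quad x\in\mathcal H,\quad Ax=b,\tag{P′}$$
with $\mathcal H$ convex and compact. If $f$ is linear and $\mathcal H$ is a spectrahedron, this is a trace-constrained semidefinite program (SDP).

A *run* of inexact PDHG is an infinite sequence $z_t=(x_t,y_t)$ such that, for $t\ge1$,
$$\begin{aligned}
p_t&:=\tfrac1\tau(x_{t-1}-x_t)-\nabla f(x_{t-1})-A^\top y_{t-1}\in\partial_{\epsilon_t}g(x_t),\\
q_t&:=\tfrac1\sigma(y_{t-1}-y_t)+A(2x_t-x_{t-1})\in\partial_{\delta_t}h^*(y_t).
\end{aligned}$$
These are the type-2 errors of Rasch and Chambolle [18]. We impose the tolerance rule
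$$\epsilon_t+\delta_t+\frac L2\|x_t-x_{t-1}\|^2\le e_t:=\frac{r_1}{2\tau}\|x_t-x_{t-1}\|^2+\frac{r_2}{2\sigma}\|y_t-y_{t-1}\|^2.\tag{R}$$

**Assumption 1.** The numbers $r_1,r_2\in[0,1)$ and $a>0$ are fixed, $\rho:=(r_1+r_2)/2$ is positive, and $\tau\sigma\|A\|^2\le a^2<(1-r_1)(1-r_2)$.

The schedule of Prakhya and Wang [17] has this form. In their notation, $r_1=\rho_1\kappa+\tau L$ and $r_2=\rho_2\beta/(\sigma\|A\|+\beta)$. They prove an ergodic rate and convergence of the iterates. Their count of inner iterations [17, Theorem 4] then assumes that $\|x_t-x_{t-1}\|^2$ decays like a power of $t$. We ask which power the rule itself guarantees.

Put $\|z\|^2=\|x\|^2/\tau+\|y\|^2/\sigma$, and let
$$W_T:=\sup\frac{\|z_T-z_{T-1}\|^2}{\|z_0-z^\star\|^2}.$$
The supremum is over all dimensions, instances and runs that satisfy Assumption 1 and (R).

**Theorem 1.** *We have $W_T=T^{-\alpha^\star(\rho)+o(1)}$, where $\alpha^\star$ is given by Definition 1 below and satisfies*
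$$\frac{1+(1-\rho)^{1/2}}2\ \le\ \alpha^\star(\rho)\ \le\ \frac{1+(1-\rho)^{1/3}}2.\tag{1}$$
*The same worst-case exponent governs $\|x_T-x_{T-1}\|^2$. For (P′) with exact dual steps, it also governs the squared feasibility error $\|Ax_T-b\|^2$.*

Thus the exponent is below $1$ for every positive tolerance, but it never falls below $1/2$. It depends on the two tolerances only through their mean. In particular, the primal-only rule of [17, Theorem 4] has $r_2=0$, so it guarantees an exponent above $0.85$.

**Organization.** Section 2 reviews earlier work. Section 3 defines the exponent and proves (1). Section 4 proves the upper bounds on the steps. Section 5 proves the matching lower bound for (P′) and a lower bound for SDPs. Two technical lemmas are proved in the appendices.

## 2 Related Works

### 2.1 Last Iterates of Exact Methods

For affine $f$, exact PDHG [7] is a proximal point method in a suitable metric [11]. Its steps therefore do not increase, and their squares are $O(1/T)$ [6]. Gu and Yang [10] showed by a planar rotation that this order is tight for the proximal point method. Jiang [12] proves local linear convergence on regular SDPs, with constants that depend on the instance.

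### 2.2 Inexact Proximal and Primal-Dual Methods

Relative errors are usually analyzed in the hybrid proximal extragradient framework [19]. Monteiro and Svaiter [16] give ergodic and best-iterate rates in this framework, and Alves, Lorenz and Naldi [1] apply it to PDHG. Together with [17], these are the closest earlier results. Last-iterate rates are known for absolute errors that decay fast enough [5, 14], including with Halpern acceleration [20]. Liu and Hu [15] give sharp last-iterate bounds for Douglas–Rachford splitting with additive errors.

Our upper bounds use structure that the general framework discards. At the endpoint of its tolerance range, that framework contains the extragradient method with unit step on a planar rotation, which cycles. Theorem 2 shows that type-2 errors still give a polynomial rate at the endpoint.

### 2.3 Origins of the Techniques

Inequality (4) below strengthens the nonspreading condition of Kohsaka and Takahashi [13]. Solving a two-index distance recursion by a random walk is an idea from the study of Krasnosel'skiĭ–Mann iterations [3, 8]. Weights that grow toward the final time were used by Zamani and Glineur [21], and by Attia et al. [2], whose bound for stochastic gradient descent has a step-size-dependent exponent. Our limiting measures are analogues of defect measures [9]. Constructing the instance from the trajectory is standard in performance estimation; see [4] for inexact proximal steps.

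## 3 Preliminaries

**Notation and terminology.** We rescale $x$ by $\sqrt\tau$ and $y$ by $\sqrt\sigma$, so that $\tau=\sigma=1$ and $\|A\|\le a$. Write $\Delta_t=(\Delta x_t,\Delta y_t)=z_t-z_{t-1}$. Define
$$P_1(z,z')=\langle x-A^\top y,x'\rangle,\qquad P_2(z,z')=\langle y-Ax,y'\rangle,$$
$$\langle z,z'\rangle_M=P_1(z,z')+P_2(z,z'),\qquad \|z\|_G^2=\|z\|_M^2-r_1\|x\|^2-r_2\|y\|^2.$$
Under Assumption 1, the norms $\|\cdot\|$, $\|\cdot\|_M$ and $\|\cdot\|_G$ are equivalent, with constants depending only on $r_1,r_2,a$. The total mass of a measure $\mu$ is $|\mu|$.

### 3.1 Convex Analysis Preliminaries

The inclusion $p\in\partial_\epsilon g(x)$ means that $g(x')\ge g(x)+\langle p,x'-x\rangle-\epsilon$ for all $x'$. If $g$ is the indicator of $\mathcal H$, the least possible $\epsilon_t$ is $\max_{x\in\mathcal H}\langle p_t,x-x_t\rangle$. This is the Frank–Wolfe gap of the projection subproblem. We recall the one-step estimate of [17, 18].

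**Lemma 1.** *Under (R), for $t\ge1$ and $z\in\operatorname{dom}g\times\operatorname{dom}h^*$,*
$$\mathcal L(x_t,y)-\mathcal L(x,y_t)\le\langle\Delta_t,z-z_t\rangle_M+e_t=\tfrac12\big(\|z_{t-1}-z\|_M^2-\|z_t-z\|_M^2-\|\Delta_t\|_G^2\big).$$

*Proof.* Add the following three inequalities:
$$g(x_t)-g(x)\le\langle p_t,x_t-x\rangle+\epsilon_t,\qquad h^*(y_t)-h^*(y)\le\langle q_t,y_t-y\rangle+\delta_t,$$
$$f(x_t)-f(x)\le\langle\nabla f(x_{t-1}),x_t-x\rangle+\tfrac L2\|\Delta x_t\|^2.$$
Then add the identity $\langle Ax_t,y\rangle-\langle Ax,y_t\rangle=\langle A^\top y_t,x_t-x\rangle-\langle Ax_t,y_t-y\rangle$, substitute $p_t$ and $q_t$, and use (R). ∎

### 3.2 The Extremal Problem

For a finite positive measure $\mu$ on $[0,\infty)$ and $k\ge0$, put
$$D_\mu(k)=\int\frac{1-\cos\omega k}{\omega^2}\,d\mu(\omega),\qquad \mathcal B_\alpha D=D''-\frac k2D'+\alpha D.$$
The integrand equals $k^2/2$ at $\omega=0$. Note that $D_\mu(0)=D_\mu'(0)=0$ and $|D_\mu''|\le D_\mu''(0)=|\mu|$. In our application, $D_\mu(k)$ is a rescaled mean squared distance between iterates that are $k\sqrt u$ steps apart, when $u$ steps remain.

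**Definition 1.** A measure $\mu\neq0$ is *$(\alpha,\rho)$-admissible* if
$$\mathcal B_\alpha D_\mu(k)\ge(1-\rho)|\mu|\quad\text{for all }k\ge0.$$
We let $\alpha^\star(\rho)$ be the infimum of those $\alpha>0$ for which such a measure exists.

If $\alpha>0$ and $\mathcal B_\alpha D_\mu\ge0$, then $\frac k2D_\mu'\le\alpha D_\mu+|\mu|$. So $(D_\mu+|\mu|/\alpha)/k^{2\alpha}$ is nonincreasing, and
$$D_\mu(k)=O(k^{2\alpha})\quad\text{as }k\to\infty.\tag{2}$$

**Lemma 2.** *The bounds (1) hold for $0<\rho<1$.*

*Proof.* Put $c=1-\rho$. Suppose that $\mu$ is admissible, $|\mu|=1$ and $2\alpha<1+\sqrt c$. Write $D=D_\mu$ and $\Theta=\frac k2D'-\alpha D$, so that $c+\Theta\le D''\le1$.

Near zero, $\Theta=(1-\alpha+o(1))k^2/2$. Let $[0,k_1)$ be the longest initial interval on which $\Theta\ge0$. On this interval $c\le D''\le1$, and hence
$$kD'-(1+\sqrt c)D=\int_0^k\big[(1+\sqrt c)s-\sqrt c\,k\big]D''(s)\,ds\ge0.$$
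Indeed, the integral of the negative part of the bracket is $c$ times that of its positive part. Consequently
$$\Theta\ge\Big(\frac{1+\sqrt c}2-\alpha\Big)\frac{ck^2}{2}\quad\text{on }[0,k_1).$$
This forces $k_1=\infty$ and contradicts $\Theta\le1$.

For the other bound, set
$$w_0=c^{1/3},\qquad \alpha=\frac{1+w_0}2,\qquad \eta=\frac{6w_0^3}{1-w_0},\qquad D(k)=\eta\Big(\sqrt{1+k^2/\eta}-1\Big).$$
With $w=(1+k^2/\eta)^{-1/2}$ we have $D''=w^3$. This is a mixture of Gaussians in $k$, so $D=D_\mu$ for a probability measure $\mu$. Moreover,
$$\mathcal B_\alpha D=w^3+\frac\eta2\Big(w+\frac{w_0}w-1-w_0\Big).$$
The right side is convex in $w>0$ and stationary at $w_0$, where it equals $c$. So $\mu$ is admissible. ∎

## 4 Last-Iterate Bounds for Inexact PDHG

We begin by comparing two arbitrary iterates. Put $d(i,j)=\|z_i-z_j\|_M^2$ and $\mathcal L_t=\mathcal L(x_t,y_t)$.

**Lemma 3.** *Under (R), for all $i,j\ge1$,*
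$$\|z_i-z^\star\|_M^2+\|\Delta_i\|_G^2\le\|z_{i-1}-z^\star\|_M^2,\tag{3}$$
$$d(i-1,j)+d(i,j-1)-2d(i,j)\ge\|\Delta_i\|_G^2+\|\Delta_j\|_G^2,\tag{4}$$
$$\langle A(x_j-x_i),y_j-y_i\rangle\le P_1(\Delta_i-\Delta_j,z_j-z_i)+e_i+e_j,\tag{5}$$
$$\mathcal L_i-\mathcal L_j\le P_1(\Delta_i,z_j-z_i)-P_2(\Delta_j,z_j-z_i)+e_i+e_j.\tag{6}$$

*Proof.* For (3), take $z=z^\star$ in Lemma 1. For the others, add Lemma 1 at times $i$ and $j$. The two comparison points are $z_j$ and $z_i$ for (4), and $(x_j,y_i)$ and $(x_i,y_j)$ for (5). For (6), use $(x_j,y_i)$ both times. ∎

### 4.1 A Rate That Is Uniform in the Tolerances

The next bound includes the endpoint $\rho_1=\rho_2=1$, which the analysis in [17] excludes.

**Theorem 2.** *Suppose only that $r_1,r_2\in[0,1]$ and $\|A\|^2\le(1-r_1)(1-r_2)$. Every run that obeys (R) satisfies*
$$\|z_T-z_{T-1}\|_M^2\le\frac{4\|z_0-z^\star\|_M^2}{\sqrt T}.$$

*Proof.* The forms $G$ and $M$ are positive semidefinite. Put $K=4\|z_0-z^\star\|_M^2$. By (3), $d(i,0)\le K$. By (4), $2d(i,j)\le d(i-1,j)+d(i,j-1)$.

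Start a walk at $(i,j)$, and at each step lower one coordinate by one, chosen by a fair coin. Let $\pi(i,j)$ be the probability that the second coordinate reaches zero first, minus the probability that the first does. For $i,j\ge1$,
$$\pi(i,i)=0,\qquad \pi(i,0)=1,\qquad 2\pi(i,j)=\pi(i-1,j)+\pi(i,j-1).$$
Induction on $i+j$ gives $d(i,j)\le K\pi(i,j)$ for $i>j$.

From $(T,T-1)$, the second coordinate wins exactly when it receives at least $T-1$ of the first $2T-2$ tosses. Therefore $\pi(T,T-1)=\binom{2T-2}{T-1}4^{-(T-1)}\le T^{-1/2}$. ∎

By Theorem 1, no exponent above $1/2$ is valid for all tolerances.

### 4.2 The Sharp Upper Bound

**Theorem 3.** *Under Assumption 1, $W_T=O(T^{-\alpha})$ for every $\alpha<\alpha^\star(\rho)$.*

Fix $\alpha\in(0,1)$ and suppose that $T^\alpha W_T$ is unbounded. It suffices to construct an $(\alpha,\rho)$-admissible measure. We obtain it as a limit along slow runs indexed by $n\to\infty$.

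**Choice of horizon.** For each $n$, choose a run and a time $T_0$ with
$$T_0^\alpha\|\Delta_{T_0}\|^2\ge n^5\|z_0-z^\star\|^2>0.$$
By (3), $\sum_t\|\Delta_t\|^2=O(\|z_0-z^\star\|^2)$.

Put $U=n^4$. Among windows of $U$ consecutive indices starting at or after $T_0$, choose one with the largest sum $S$ of $\|\Delta_t\|^2$. Then $S\ge\|\Delta_{T_0}\|^2$. Cut the following $U$ indices into $n$ blocks of length $n^3$. One block has sum at most $S/n$; let $T$ be its last index. Define
$$V=T+U,\qquad u_t=V-t,\qquad N=\sum_{t=1}^Tu_t^{-\alpha}\|\Delta_t\|^2\ge(3U)^{-\alpha}S.$$

Call $t$ *interior* if $U+n^3\le u_t\le V/4$. The chosen block contributes at most $U^{-\alpha}S/n$ to $N$. The indices with $u_t>V/4$ contribute $O(T_0^{-\alpha}\|z_0-z^\star\|^2)=O(S/n^5)$. Hence
$$\sum_{t\le T\text{ not interior}}u_t^{-\alpha}\|\Delta_t\|^2=O(N/n).\tag{7}$$

**Correlations.** For real $t\in(0,T]$, set
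$$\theta(t)=-2\sqrt{V-t},\qquad F(\theta(t))=(V-t)^{1/4-\alpha/2}\Delta_{\lceil t\rceil},$$
and let $F=0$ elsewhere. Then $\int\|F\|^2d\theta=(1+o(1))N$. For a bilinear form $P$, put
$$c_n^P(k)=\frac1N\int_{\mathbb R}P\big(F(\theta),F(\theta+k)\big)\,d\theta.$$
If $P$ is symmetric and positive semidefinite, $c_n^P$ is continuous, even and positive definite. Bochner's theorem then gives a measure $\mu_n^P$ such that $D_n^P:=D_{\mu_n^P}$ has second derivative $c_n^P$. We use this for $M$, $G$, $\langle x,x'\rangle$ and $\langle y,y'\rangle$, and denote the last two by superscripts $x$ and $y$.

**Averages.** Fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1/3]$ and to $0$ on $[1/2,\infty)$. For a pair $(i,j)$, write $s=V-(i+j)/2$. For $\nu\in C_c^\infty(0,\infty)$ and an array $E$, define
$$w_\nu(i,j)=\chi(s/V)\,s^{-\alpha-1/2}\,\nu\Big(\frac{j-i}{\sqrt s}\Big),\qquad [E]_\nu=\frac1N\sum_{2\le i<j\le T}w_\nu(i,j)E(i,j).$$

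**Lemma 4 (Averaging).** *Let $P$ have norm $O(1)$. Let $|\gamma_t|=O(\|\Delta_t\|^2+\|\Delta_{t-1}\|^2)$, and put $\bar\gamma=N^{-1}\sum_{t=2}^Tu_t^{-\alpha}\gamma_t$. For fixed $\nu$, the identities (a)–(c) hold up to $o(1)$.*

*(a) If $P$ is symmetric and positive semidefinite, then $[s^{-1}P(z_j-z_i,z_j-z_i)]_\nu=2\int\nu D_n^P$.*

*(b) $[s^{-1/2}P(\Delta_i,z_j-z_i)]_\nu=\int\nu(k)\int_0^kc_n^P(v)\,dv\,dk$. With $\Delta_j$ in place of $\Delta_i$, the same holds with $c_n^P(-v)$.*

*(c) $[\gamma_i]_\nu=[\gamma_j]_\nu=\bar\gamma\int\nu$, and $[s^{-1/2}\sum_{i<t\le j}\gamma_t]_\nu=\bar\gamma\int k\nu$.*

*(d) Replace each array above by its absolute value, and $w_\nu$ by $s^{-\alpha-1/2}\mathbf 1\{j-i\le C\sqrt s\}$. The resulting averages are $O(1)$, and their parts with $s\ge V/3$ are $o(1)$.*

The proof is a Riemann-sum computation, given in Appendix A.

*Proof of Theorem 3.* Pass to a subsequence on which the four measures converge vaguely to $\mu^M,\mu^G,\mu^x,\mu^y$, and $|\mu_n^G|\to m$. Then $m>0$ by equivalence of norms. Mass can only be lost in the limit, so
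$$m\ge|\mu^G|=|\mu^M|-r_1|\mu^x|-r_2|\mu^y|.\tag{8}$$
The kernel $(1-\cos\omega k)/\omega^2$ vanishes as $\omega\to\infty$. Hence $D_n^P\to D^P:=D_{\mu^P}$ pointwise and locally boundedly. Let $\nu\ge0$ be arbitrary.

*Step 1: the differential inequality.* Average (4) and sum by parts. The weights vanish for small $i$. Adding the nonnegative terms $w_\nu(i,T+1)d(i,T)$ bounds the left side above by
$$\frac1N\sum_{i<j\le T}d(i,j)\big[w_\nu(i+1,j)+w_\nu(i,j+1)-2w_\nu(i,j)\big].$$
Regard $w_\nu$ as a function of $s$ and $l=j-i$. The two shifts send $(s,l)$ to $(s-\frac12,l\mp1)$. By Taylor's formula, the bracket is $(\partial_l^2-\partial_s)w_\nu+O(s^{-\alpha-5/2})$.

By Lemma 4(d), the remainder and the term containing $\chi'$ contribute $o(1)$. The rest of the bracket is $s^{-1}w_{\mathcal B^*\nu}$, where
$$\mathcal B^*\nu=\nu''+\tfrac k2\nu'+(\alpha+\tfrac12)\nu$$
is the adjoint of $\mathcal B_\alpha$. Parts (a) and (c) now give $\int D^M\,\mathcal B^*\nu\ge m\int\nu$ in the limit. Thus
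$$\mathcal B_\alpha D^M\ge m>0.\tag{9}$$
In particular $\mu^M\neq0$, and $D^M=O(k^{2\alpha})$ by (2).

*Step 2: the coupling term.* Divide (5) by $s$ and average. The right side is $o(1)$ by Lemma 4(d), since $s\ge U$. As $\|z\|_M^2=\|x\|^2+\|y\|^2-2\langle Ax,y\rangle$, part (a) gives
$$D^x+D^y\le D^M.\tag{10}$$

*Step 3: the primal and dual parts are equal.* Put $\gamma_t=\mathcal L_{t-1}-\mathcal L_t$. Applying (6) to consecutive indices in both orders gives $|\gamma_t|=O(\|\Delta_t\|^2+\|\Delta_{t-1}\|^2)$. Along a further subsequence, $\bar\gamma$ converges to a number $\ell$.

For $i<j$, inequality (6) bounds $\mathcal L_i-\mathcal L_j=\sum_{i<t\le j}\gamma_t$ from above. Exchanging $i$ and $j$ gives the lower bound
$$P_1(\Delta_j,z_j-z_i)-P_2(\Delta_i,z_j-z_i)-e_i-e_j.$$
Divide both bounds by $\sqrt s$ and average. The terms $e_i,e_j$ contribute $o(1)$. The identity
$$P_1(z,z')-P_2(z',z)=\langle x,x'\rangle-\langle y,y'\rangle$$
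shows that $c_n^{P_1}(\pm v)-c_n^{P_2}(\mp v)=c_n^x(v)-c_n^y(v)$. By Lemma 4(b), both bounds therefore average to $\int\nu\,(D_n^x-D_n^y)'+o(1)$.

Using part (c), integrating by parts and passing to the limit, we obtain $(D^x-D^y)'=\ell k$. But $D^x$ and $D^y$ are $O(k^{2\alpha})$ by (10), and $\alpha<1$. Hence $\ell=0$ and $D^x=D^y$.

Letting $k\to0$ in this equality and in (10) gives $|\mu^x|=|\mu^y|\le|\mu^M|/2$. By (8) and (9), $\mathcal B_\alpha D^M\ge(1-\rho)|\mu^M|$. So $\mu^M$ is admissible. ∎

## 5 Application to (P′): Matching Lower Bounds

### 5.1 Oscillating Runs

Our hard runs are superpositions of slow rotations. Let $\Omega\subset(0,a]$ be a compact interval. Take both spaces to be $L^2(\Omega;\mathbb C)$ with its real inner product, let $A$ be multiplication by $\omega$, and let $b=0$. We pass to finite dimension at the end.

Given a smooth real amplitude $\varrho(t)=\varrho(t,\omega)$, put $\zeta(t)=\varrho(t)e^{\mathrm i\omega t}$ and
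$$x_t=\frac{\zeta(t)-\zeta(t-1)}\omega,\qquad y_t=2\zeta(t)-\zeta(t-1),\qquad p_t=-\Delta x_t-\omega y_{t-1}.\tag{11}$$
Then $y_t=y_{t-1}+A(2x_t-x_{t-1})$, so every dual step is exact.

**Lemma 5.** *Suppose that $|\partial_t^l\varrho|\le B\omega^{2l}$ on $[t-2,t]$ for $0\le l\le4$. Then, with absolute constants,*
$$x_t=\mathrm ie^{\mathrm i\omega t}\varrho(t)+O(B\omega),\qquad p_t=-\mathrm ie^{\mathrm i\omega t}\big(\omega^2\varrho(t)+2\varrho'(t)\big)+O(B\omega^3).$$
*Each of $|\Delta x_t|$, $|\Delta y_t|$ and $|\omega x_t|$ equals $\omega|\varrho(t)|+O(B\omega^2)$.*

*Proof.* We have $\zeta^{(l)}=O(B\omega^l)$ for $l\le4$, and
$$\zeta'=\mathrm i\omega\zeta+O(B\omega^2),\qquad \zeta''=-\omega^2\zeta+2\mathrm i\omega\varrho'e^{\mathrm i\omega t}+O(B\omega^4).$$
This gives the formula for $x_t$. Expanding at $t-1$ gives
$$\Delta x_t=\omega^{-1}\zeta''(t-1)+O(B\omega^3),\qquad \omega y_{t-1}=(\omega+\mathrm i\omega^2)\zeta(t-1)+O(B\omega^3).$$
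The terms $\omega\zeta$ cancel in $p_t$, and replacing $t-1$ by $t$ in the remaining terms costs $O(B\omega^3)$. Finally, $\Delta y_t=\omega(x_t+\Delta x_t)$. ∎

For fixed $\alpha$, put $\phi_\mu=|\mu|-\mathcal B_\alpha D_\mu$. This is linear in $\mu$, and admissibility means $\phi_\mu\le\rho|\mu|$. If $d\mu=\omega^2H(\omega)\,d\omega$ with $H\in C_c^\infty(0,\infty)$, integration by parts gives
$$\phi_\mu(k)=\int(1-\cos\omega k)\Big[\big(\omega^2-\alpha-\tfrac12\big)H-\tfrac\omega2H'\Big]d\omega.\tag{12}$$

**Lemma 6 (Smoothing).** *If $\alpha^\star(\rho)<\alpha<1$, there is a real $\varphi\in C_c^\infty(0,\infty)$ such that $d\mu=\omega^2\varphi^2d\omega$ is a probability measure with $\sup_k\phi_\mu(k)<\rho$.*

The proof is in Appendix B.

### 5.2 The Sharp Lower Bound

**Theorem 4.** *Let $\alpha^\star(\rho)<\alpha<1$. There is $c>0$ with the following property. For every $T\ge1$, some instance of (P′) with $f=0$, $b=0$, $\|A\|\le a$ and a polytope $\mathcal H$ containing $0$ in its interior has a run that obeys (R), has exact dual steps, and satisfies*
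$$\min\big\{\|x_T-x_{T-1}\|^2,\ \|Ax_T-b\|^2\big\}\ge cT^{-\alpha}\|z_0-z^\star\|^2>0.\tag{13}$$

*Proof.* Take $\varphi$ and $\mu$ from Lemma 6, with $\varphi$ supported in $[\xi_-,\xi_+]$. Put
$$\psi(\xi)=(\xi^2-\alpha-\tfrac12)\varphi(\xi)-\xi\varphi'(\xi).$$
By (12), $\phi_\mu(k)=\int(1-\cos k\xi)\varphi\psi\,d\xi$.

Let $U$ be a large constant, independent of $T$. Put $V=T+U$, $u=V-t$ and $\xi=\omega\sqrt u$. Apply (11) with
$$\Omega=\big[\xi_-/(2\sqrt V),\ \xi_+/\sqrt U\big],\qquad \varrho(t)=u^{\alpha/2+1/4}\varphi(\xi).$$
The vectors $z_t$, $\Delta_t$ and $p_t$ vanish unless $\xi\in[\xi_-/2,\xi_+]$. On that range Lemma 5 applies with $B=O(u^{\alpha/2+1/4})$, and gives
$$x_t=\mathrm ie^{\mathrm i\omega t}u^{\alpha/2+1/4}\big[\varphi(\xi)+O(u^{-1/2})\big],\qquad p_t=-\mathrm ie^{\mathrm i\omega t}u^{\alpha/2-3/4}\big[\psi(\xi)+O(u^{-1/2})\big].$$
Each of $\|\Delta x_t\|^2$, $\|\Delta y_t\|^2$ and $\|Ax_t\|^2$ equals $u^{\alpha-1}(1+O(u^{-1/2}))$. In particular,
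$$e_t=u^{\alpha-1}\big(\rho+O(u^{-1/2})\big).$$

We claim that, uniformly for $1\le t\le T$ and $0\le j\le T$,
$$-\langle p_t,x_j\rangle=u^{\alpha-1}\Big[\int\varphi\psi\cos(k\xi)\,d\xi+O(u^{-1/2})\Big],\qquad k=\frac{|j-t|}{\sqrt u}.\tag{14}$$
Put $\lambda=(V-j)/u$, so that $k=|1-\lambda|\sqrt u$, and let $\Lambda=(2\xi_+/\xi_-)^2$.

If $\lambda\notin[\Lambda^{-1},\Lambda]$, then $p_t$ and $x_j$ have disjoint supports. The integral in (14) is $O(1/k)=O(u^{-1/2})$, so the claim holds.

Otherwise, the expansions give (14) with $\varphi$ replaced by $\varphi_\lambda(\xi)=\lambda^{\alpha/2+1/4}\varphi(\xi\sqrt\lambda)$. The function $(\varphi_\lambda-\varphi)\psi$ has $C^1$ norm $O(|1-\lambda|)$. For $j\ne t$, integration by parts shows that the replacement costs $O(|1-\lambda|/k)=O(u^{-1/2})$. This proves (14).

Also $\int\varphi\psi=\lim_{k\to\infty}\phi_\mu(k)$. For $U$ large enough, every $x\in\{0,x_0,\dots,x_T\}$ therefore satisfies
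$$\langle p_t,x-x_t\rangle\le u^{\alpha-1}\big[\sup\phi_\mu+O(U^{-1/2})\big]<e_t\qquad(1\le t\le T).\tag{15}$$
Moreover $\|z_0\|^2=O(V^\alpha)$, while $\|\Delta x_T\|^2$ and $\|Ax_T\|^2$ exceed $U^{\alpha-1}/2$.

These are finitely many strict inequalities between integrals of continuous functions of $\omega$. They persist when Lebesgue measure is replaced by a fine Riemann sum, which makes the spaces finite-dimensional. The recursion holds pointwise in $\omega$ and is unaffected.

Let $\mathcal H$ be the convex hull of $x_0,\dots,x_T$ and a small enough cube centered at $0$. By (15), the Frank–Wolfe gap at time $t$ is below $e_t$, so (R) holds. Continue with exact steps after time $T$. Since $z^\star=(0,0)$ is a saddle point, (13) follows. ∎

*Proof of Theorem 1.* Combine Lemma 2 with Theorems 3 and 4. For the upper bound on feasibility, an exact dual step gives $Ax_T-b=\Delta y_T-A\Delta x_T$. ∎

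### 5.3 Application to Semidefinite Programming

The polytope above was fitted to the run. A polynomial loss also occurs on the standard spectrahedron.

**Theorem 5.** *Let $\alpha=1-\rho/8$. There is $c>0$ such that, for every $T\ge1$, inequality (13) holds for a run obeying (R), with exact dual steps, on a trace-constrained SDP that satisfies Assumption 1. The SDP is strictly feasible and has a unique primal solution, which has rank one and is strictly complementary. The primal iterates up to time $T$ have rank one.*

*Proof.* Put $\gamma=1-\alpha$ and $v(s)=(1+2s)e^{-s}$, and define
$$I_0=\int_0^\infty s^{-\alpha}v^2\,ds,\qquad I_1=\int_0^\infty s^{-\alpha}(v-v')^2\,ds.$$
Since $v-v'=4se^{-s}$, evaluating the Gamma integrals gives
$$\frac{I_1}{I_0}=\frac{4\gamma(1+\gamma)}{1+3\gamma+\gamma^2}<4\gamma=\frac\rho2.$$
Choose $K$ with $I_1<\frac\rho2\int_{1/K}^Ks^{-\alpha}v^2ds$. With $V=T+U$ and $u=V-t$, apply (11) to
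$$\Omega=\big[(KV)^{-1/2},(K/U)^{1/2}\big],\qquad \varrho(t)=\omega^{-\alpha-1/2}v(\omega^2u).$$
Lemma 5 applies with $B=O(\varrho(t))$ and gives
$$p_t-\omega^2x_t=-\mathrm ie^{\mathrm i\omega t}\omega^{3/2-\alpha}\big[2(v-v')+O(\omega v)\big].$$
Substitute $s=\omega^2u$, whose range contains $[1/K,K]$. For a large constant $U$ and $1\le t\le T$, we obtain
$$\tfrac12\|A^{-1}p_t-Ax_t\|^2\le u^{\alpha-1}\big(I_1+O(U^{-1/2})\big)<e_t.\tag{16}$$
The last step uses $e_t\ge u^{\alpha-1}\big(\frac\rho2\int_{1/K}^Ks^{-\alpha}v^2ds-O(U^{-1/2})\big)$. Also $\|z_0\|^2=O((KV)^\alpha)$, while $\|\Delta x_T\|^2$ and $\|Ax_T\|^2$ are of order $U^{\alpha-1}$. Discretize as before, so that $x_t\in\mathbb R^m$ and $A$ is positive definite.

For large $R$, let $\mathcal H=\{\mathbf X\in\mathcal S_+^{m+1}:\operatorname{Tr}\mathbf X=R\}$. Consider the SDP with objective $\langle\mathbf C,\mathbf X\rangle$ and constraint $\mathcal A\mathbf X=0$, where
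$$\mathbf C=\begin{pmatrix}0&0\\0&RA^2\end{pmatrix},\qquad \mathcal A\mathbf X=\sqrt2\,A\mathbf X_{21}.$$
Here $\mathbf X_{21}$ is the lower-left $m\times1$ block, and $\|\mathcal A\|=\|A\|$. The matrix $RI/(m+1)$ is feasible. The unique solution is $\mathbf X^\star=\operatorname{Diag}(R,0,\dots,0)$, with $y^\star=0$ and dual slack $\mathbf C$ of rank $m$.

Keep the same $y_t$ and set
$$\mathbf X_t=\begin{pmatrix}s_t&x_t^\top/\sqrt2\\x_t/\sqrt2&x_tx_t^\top/(2s_t)\end{pmatrix},$$
where $s_t=R-O(1/R)$ makes the trace $R$. Then $\mathcal A\mathbf X_t=Ax_t$, so the dual steps remain exact.

Let $\mathbf Q_t=\mathbf X_{t-1}-\mathbf X_t-\mathbf C-\mathcal A^\top y_{t-1}$. The Frank–Wolfe gap is $R\lambda_{\max}(\mathbf Q_t)-\langle\mathbf Q_t,\mathbf X_t\rangle$, and adding a multiple of $I$ to $\mathbf Q_t$ does not change it. After such a shift,
$$\mathbf Q_t=\begin{pmatrix}0&p_t^\top/\sqrt2\\p_t/\sqrt2&-RA^2+O(1/R)\end{pmatrix}.$$
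As $R\to\infty$, the Schur complement gives $R\lambda_{\max}(\mathbf Q_t)\le\frac12\|A^{-1}p_t\|^2+o(1)$. Also $\langle\mathbf Q_t,\mathbf X_t\rangle\to\langle p_t,x_t\rangle-\frac12\|Ax_t\|^2$. So the gap is at most the left side of (16) plus $o(1)$.

Finally, $\|\mathbf X_t-\mathbf X_{t-1}\|\to\|\Delta x_t\|$ and $\|\mathbf X_0-\mathbf X^\star\|\to\|x_0\|$. For large $R$, the strict inequality (16) gives (R), and (13) holds. Continue with exact steps. ∎

## 6 Conclusion

We determined the worst-case last-iterate exponent of inexact PDHG under relative type-2 errors. It depends only on the mean of the two tolerances and tends to $1$ and $1/2$ at the two ends of their range. We have no closed form for it, but the bounds in (1) differ by at most $2/27$.

The lower bounds describe what the stopping rule certifies. The hard instances depend on $T$, and the inexact points are chosen adversarially among those that pass the test. A fixed instance or a particular inner solver may do better. Rule (R) also counts the curvature of $f$ as an error, and our sharpness examples have affine $f$. For spectrahedra, we have placed the exponent between $\alpha^\star(\rho)$ and $1-\rho/8$; its exact value there remains open.

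## Appendix A: Proof of the Averaging Lemma

Consider a pair with $0<j-i\le C\sqrt s$ and an index $t\le T$ in $[i-1,j]$. Then $j-i=O(\sqrt{u_t})$ and $s=u_t(1+O(n^{-2}))$. If $t$ is interior and $n$ is large, then also $j\le T$ and $s<V/3$. So neither cutoff affects such a pair.

**Parts (a) and (b).** Expand $z_j-z_i=\sum_{i<t\le j}\Delta_t$. Each left side becomes
$$\frac1N\sum_{t,t'}K(t,t')P(\Delta_t,\Delta_{t'}).$$
The coefficients are $O(u_t^{-\alpha-1/2})$ and vanish unless $|t-t'|=O(\sqrt{u_t})$. If $t$ or $t'$ is interior, a Riemann sum of mesh $u_t^{-1/2}$ gives, uniformly,
$$K(t,t')=u_t^{-\alpha-1/2}\Big[\mathcal K\Big(\frac{t'-t}{\sqrt{u_t}}\Big)+o(1)\Big].\tag{17}$$
In (a), exactly $(l-|t-t'|)_+$ intervals $(i,j]$ of length $l$ contain both indices, so
$$\mathcal K(v)=\int(k-|v|)_+\nu(k)\,dk.$$
In the two cases of (b), $\mathcal K(v)$ is $\mathbf 1\{v>0\}\int_v^\infty\nu$ and $\mathbf 1\{v\le0\}\int_{|v|}^\infty\nu$.

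In each case the right side equals
$$\int\mathcal K\,c_n^P=\frac1N\iint\mathcal K(\theta'-\theta)\,P\big(F(\theta),F(\theta')\big)\,d\theta\,d\theta'.$$
Substitute $F\,d\theta=(V-t)^{-1/4-\alpha/2}\Delta_{\lceil t\rceil}\,dt$. This gives a double sum of the same form, with the same size and support bounds. Since $\mathcal K$ is Lipschitz on each side of zero, its coefficients satisfy (17) for $t\ne t'$.

Subtract the two sums and use $|P(\Delta_t,\Delta_{t'})|=O(\|\Delta_t\|^2+\|\Delta_{t'}\|^2)$. Each row has $O(\sqrt{u_t})$ nonzero coefficients. Off-diagonal terms with an interior index contribute $o(1)$ by (17). Those with no interior index contribute $O(1/n)$ by (7). The diagonal contributes $O(n^{-2})$.

**Part (c).** The coefficient of $\gamma_t/N$ is always $O(u_t^{-\alpha})$. If $t$ or $t-1$ is interior, it is $u_t^{-\alpha}(\int\nu+o(1))$ in the first two averages and $u_t^{-\alpha}(\int k\nu+o(1))$ in the third. The other terms are negligible by (7).

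**Part (d).** The same counts bound each average by a constant times $N^{-1}\sum u_t^{-\alpha}\|\Delta_t\|^2$, summed over the indices involved. When $s\ge V/3$, none of these indices is interior, and (7) applies. ∎

## Appendix B: Proof of the Smoothing Lemma

Choose $\alpha_0<\gamma<\alpha$ and an $(\alpha_0,\rho)$-admissible probability measure $\mu$. By Lemma 2, $\alpha_0>1/2$. Throughout, $\phi$ is defined with the exponent $\alpha$. Call a measure *regular* if it has a density in $C_c^\infty(0,\infty)$. For a regular measure, $\phi$ is bounded by (12).

**Step 1: approximation with a growing error.** We have $D_\mu(k)\ge\frac25k^2\mu([0,1/k])$. Hence (2) gives $\mu([0,\omega])=O(\omega^{2-2\alpha_0})$. It follows that $\mu(\{0\})=0$ and $\int\omega^{2\gamma-2}d\mu<\infty$.

Write $\phi_\mu(k)=\int\Gamma(\omega,k)\,d\mu(\omega)$, where
$$\Gamma(\omega,k)=(1-\cos\omega k)\Big(1-\frac\alpha{\omega^2}\Big)+\frac{k\sin\omega k}{2\omega}.$$
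Since $1<2\gamma<2$,
$$|\Gamma|\le2+2\min\{k^2,k/\omega\}\le2+2k^{2\gamma}\omega^{2\gamma-2}.$$
The function $\Gamma(\omega,k)/(1+k^{2\gamma})$ tends to zero as $k\to\infty$, locally uniformly in $\omega>0$. It is therefore continuous in $\omega$ for the supremum norm in $k$, and this norm is $\mu$-integrable. For any $\eta>0$, truncating, mollifying and normalizing $\mu$ thus gives a regular probability measure $\tilde\mu$ with
$$|\phi_{\tilde\mu}(k)-\phi_\mu(k)|\le\eta(1+k^{2\gamma})\quad\text{for all }k.\tag{18}$$

**Step 2: a corrector.** Fix a nonzero regular measure, and let $D_0$ be its associated function. Then $D_0$ is bounded, and it is bounded away from zero on $[1,\infty)$. For $\ell>1$, put
$$E_\ell(k)=\int_1^\ell D_0(k/s)\,s^{2\gamma-1}\,ds.$$
Then $E_\ell=D_{\mu_\ell}$ for a regular measure $\mu_\ell$ of mass $O(\int_1^\ell s^{2\gamma-3}ds)=O(1)$. Integration by parts gives
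$$\tfrac k2E_\ell'=\gamma E_\ell+\tfrac12D_0(k)-\tfrac12\ell^{2\gamma}D_0(k/\ell).$$
Also $E_\ell(k)\ge c_0(\min\{k,\ell\}^{2\gamma}-1)$ for some $c_0>0$. Since $\gamma<\alpha$, there are $C_1,c_1>0$, independent of $\ell$, such that
$$\phi_{\mu_\ell}(k)\le C_1-2c_1\min\{k,\ell\}^{2\gamma}.\tag{19}$$

**Step 3: combination.** We have $\phi_\mu\le\rho-(\alpha-\alpha_0)D_\mu$. If $D_\mu(k)=0$, then $\cos\omega k=1$ for $\mu$-almost every $\omega$, and $\phi_\mu(k)=0$. Thus $\phi_\mu<\rho$ at every point. By compactness, there are $\vartheta>0$ and $\rho'<\rho$ with
$$\phi_\mu(k)+\vartheta(C_1-c_1k^{2\gamma})\le\rho'\quad\text{for all }k.$$
Take $\eta<\min\{\vartheta c_1,\rho-\rho'\}$ in (18). Then take $\ell$ so large that $\sup\phi_{\tilde\mu}+\vartheta(C_1-2c_1\ell^{2\gamma})\le0$.

By (18) and (19), the regular measure $\tilde\mu+\vartheta\mu_\ell$ has $\phi\le\rho'+\eta<\rho$ for $k\le\ell$, and $\phi\le0$ for $k>\ell$. Its mass is at least one.

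Write its density as $\omega^2H$, and choose $\chi_0\in C_c^\infty(0,\infty)$ equal to one on the support of $H$. For $\varepsilon>0$, the function $\varphi=\chi_0\sqrt{H+\varepsilon}$ is smooth, and $\varphi^2=H+\varepsilon\chi_0^2$. By (12), the bound $\sup\phi<\rho$ persists for small $\varepsilon$. Dividing by the total mass preserves it. ∎
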